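# The Minimum Number of Broadcasts in Distributed Event-Triggered SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DETSGRAD algorithm of George and Gurram, an agent broadcasts its model once the copy held by its neighbors is out of date by a threshold $\tau_k$. We ask how few broadcasts can keep every copy within that threshold if the update is unchanged but the broadcast times are chosen freely. For smooth non-convex losses on any connected graph, with gradient noise of large enough rank, the answer is, almost surely and up to constant factors,
$$\sum_{k<K}\frac{\alpha_k}{\tau_k}\Big(\frac{\alpha_k}{\tau_k}+\sqrt{\beta_k}+\|\nabla f(\bar w_k)\|\Big).$$
Here $\alpha_k$ and $\beta_k$ are the gradient and consensus step-sizes, and $\bar w_k$ is the average model. The lower bound holds for every causal rule, including centralized ones. The original trigger attains it when $\tau_k=O(\alpha_k/\sqrt{\beta_k})$. For larger thresholds it is attained by a local rule that follows each event with a short burst of extra broadcasts. An example shows that adding these broadcasts can lower the total by a power of $K$.

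## I. Introduction

George and Gurram [1] train a model over a network by combining local stochastic gradient steps with a consensus step computed from the most recently broadcast models. Their analysis uses the trigger only to ensure that no broadcast model is too far from the current one. Waiting until the last moment is one way to ensure this. We ask for the cheapest way.

The question is nontrivial because the consensus term in [1] keeps acting between broadcasts. A badly timed broadcast leaves a force that soon pushes the agents across their thresholds again. A well-timed one leaves a force that cancels the differences between their local gradients, and a long silence follows.

The experiments in [1] hint that this feedback matters. With i.i.d. data, the fraction of iterations with a broadcast is $61702/240000\approx0.257$. With one class per agent, after removing the four epochs of continuous communication, it is $50249/195156\approx0.257$ again.

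We show that gradient noise limits how well the cancellation can work. The consensus step needs about $1/\beta_k$ iterations to act, and in that time the noise moves the models by $\alpha_k/\sqrt{\beta_k}$. Holding this error causes a drift of $\alpha_k\sqrt{\beta_k}$ per iteration. The main difficulty is to prove that no rule can do better by watching the noise and waiting for a lucky moment.

## II. Related work

### A. Event-Triggered SGD

SPARQ-SGD [2], EventGraD [3] and event-triggered gossip [4] bound the optimization error in terms of the threshold, and measure the savings from triggering experimentally. Zehtabi et al. [5] choose the threshold to keep inter-event times roughly constant. We know of no lower bound in this literature that covers all triggering rules.

### B. Communication Rates

For linear estimation, He et al. [6] prove a polynomially decaying upper bound on the communication rate of a threshold trigger. In the same setting, the mixed-time-scale method CREDO [7] attains the optimal error rate with $K^{1/2+\varepsilon}$ randomly timed transmissions. Methods with explicit correction variables, such as SCAFFOLD [8], change the update and can communicate less. Our lower bound does not apply to them.

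### C. Early Triggering

Gleizer et al. [9] observe that triggering before a deadline can reduce the long-run sampling rate. They compute near-optimal policies for noiseless linear systems. Meister et al. [10] show that periodic communication can beat level triggering in large networks with impulsive control.

Our bursts use two known ideas. Steps equal to reciprocal Laplacian eigenvalues give finite-time consensus [11], and alternating one long step with several short ones handles separated scales [12].

### D. Contribution

We prove (i) a lower bound on the number of broadcasts for all causal rules, (ii) a matching upper bound by a local rule, with no logarithmic gap, and (iii) a polynomial separation between that rule and the threshold trigger. For suitable step-sizes, runs that converge to a strongly convex local minimum have error $O(K^{-1/2}\log K)$ at every agent after only $O(K^{1/4+\varepsilon})$ broadcasts.

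### Notation

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The $n\ge2$ agents form a connected undirected graph. Its Laplacian $\mathcal L$ has pseudoinverse $\mathcal L^+$ and distinct nonzero eigenvalues $\mu_1>\dots>\mu_p$. We put $M=I-\mathbf 1\mathbf 1^\top/n$ and write $\asymp$ for equality up to constant factors.

## III. Distributed machine learning

The agents minimize $f=\sum_i f_i$ on $\mathbb R^d$. At iteration $k$, agent $i$ draws a sample $\xi_i(k)$ from its own fixed distribution, independently across agents and iterations.

**Assumption 1.** The function $f$ is bounded below. The stochastic gradients $g_i(w,\xi)$ are uniformly bounded, uniformly Lipschitz in $w$, and have mean $\nabla f_i(w)$.

This imposes on each sample the regularity that [1] imposes on $f_i$. Finite data sets are allowed. Let $\Sigma_i(w)$ be the covariance of $g_i(w,\xi_i)$.

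## IV. Distributed event-triggered SGD

Let $\hat w_i(k)$ be the last model broadcast by agent $i$ at or before iteration $k$. The initial models are fixed, and all agents broadcast at $k=0$. The update of [1] is
$$w_i(k+1)=w_i(k)-\beta_k\sum_j\mathcal L_{ij}\hat w_j(k)-\alpha_k\,g_i(w_i(k),\xi_i(k)).\tag{1}$$

**Assumption 2.** For constants $a,b,\upsilon>0$,
$$\alpha_k=\frac a{(k+1)^{\delta_2}},\qquad \beta_k=\frac b{(k+1)^{\delta_1}},\qquad \tau_k=\frac\upsilon{(k+1)^{\delta_3}},$$
where $0<\delta_1<\delta_2/2<\delta_3\le\delta_2\le1$ and $\delta_2>1/2$.

This includes every schedule allowed in [1], where $\delta_3=\delta_2$. Define
$$\gamma_k=\alpha_k/\beta_k,\qquad r_k=\gamma_k+\tau_k,\qquad s_k=\alpha_k/\sqrt{\beta_k}.$$
We call the threshold *wide* if $s_k=o(\tau_k)$, that is, if $\delta_3<\delta_2-\delta_1/2$. Otherwise it is *narrow*.

Let $(\mathcal F_k)$ be any filtration such that the samples of iteration $k$ are $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. A rule is **admissible** if the set of agents broadcasting at iteration $k$ is $\mathcal F_k$-measurable and
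$$\|w_i(k)-\hat w_i(k)\|_1<\tau_k\quad\text{for all }i,k.\tag{2}$$
Such a rule may be randomized, know all the losses, and observe the whole network. Let $N(K)$ count all broadcasts before iteration $K$.

The **threshold rule** of [1] lets an agent broadcast exactly when (2) would otherwise fail. We call such a broadcast a *threshold broadcast*.

The **burst rule** adds scheduled broadcasts to these. Put
$$C_0=1+\frac{\sqrt n\,\mu_1}{\mu_p},\qquad \eta=\frac1{8\sqrt d\,C_0\mu_1},\qquad \nu=\lceil1/\delta_1\rceil,$$
and choose an integer $H_0$ with
$$(1+2\mu_1/\mu_p)^{\nu p}(1-\eta\mu_p)^{H_0}\le\frac1{4\sqrt d\,C_0}.\tag{3}$$
Let $\eta_1,\dots,\eta_H$ consist of $H_0$ copies of $\eta$, followed by $\nu$ copies of the list $1/\mu_1,\dots,1/\mu_p$.

Divide the iterations $k\ge1$ into deterministic *frames*. For a frame starting at $k$, put $u_0=k+n$. Let $u_j$ be the first $u>u_{j-1}$ with $\sum_{l=u_{j-1}}^{u-1}\beta_l\ge\eta_j$. The next frame starts at $u_H+1$. Each agent acts as follows.

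1. It makes every threshold broadcast, and raises a private flag when it does so.
2. If its flag is up when a frame starts, it sends an *alarm*, which is a broadcast marked by one bit. An agent that hears an alarm sends one at the next iteration, unless it has already done so in this frame.
3. A frame containing an alarm is *active*, and every agent knows this before $u_0$. In an active frame all agents broadcast at $u_0,\dots,u_H$. They lower their flags just after the broadcasts at $u_0$.

This rule is admissible and uses only one-hop messages. Alarms are counted in $N(K)$. The rule needs the Laplacian spectrum but no information about the losses or the noise.

## V. Convergence and communication analysis

Theorem 1 shows that all admissible rules have the same convergence guarantees. Theorems 2 and 3 then determine the least cost among them. Proofs are in the supplementary material. Write $\bar w_k=\frac1n\sum_iw_i(k)$ and $\phi_k=\|\nabla f(\bar w_k)\|$. Assumptions 1 and 2 hold throughout.

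Let $\mathcal C$ be the event that $\bar w_k$ converges to a point $w^*$ near which $f/n$ is $\mu_*$-strongly convex for some $\mu_*>0$. If $\delta_2=1$, we also require $a\mu_*>1/2$.

**Theorem 1.** *For every admissible rule, $\|w_i(k)-\bar w_k\|=O(r_k)$ and $\sum_k\alpha_k\mathbb E\phi_k^2<\infty$. Moreover, $\phi_k\to0$ almost surely and in mean square. Almost surely on $\mathcal C$,*
$$\|w_i(k)-w^*\|=O(\sqrt{\alpha_k}\log k).$$

Define
$$\Lambda(K)=\sum_{k<K}\Big(\frac{\alpha_k^2}{\tau_k^2}+\frac{\alpha_k\sqrt{\beta_k}}{\tau_k}+\frac{\alpha_k\phi_k}{\tau_k}\Big).\tag{4}$$
The three terms account for fresh noise, noise held in the consensus term, and the progress of learning.

The lower bound needs noise in $d_0$ directions. For a narrow threshold put $d_0=1$. For a wide threshold put $\delta_4=\min\{\delta_3,\delta_2-\delta_1\}$ and
$$\theta=\tfrac13\min\{\delta_1,\ \delta_4-\delta_1,\ 2\delta_4-\delta_2,\ \delta_2-\delta_1/2-\delta_3\}>0,$$
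$$D=12+\lceil16/\theta\rceil,\qquad d_0=3n+D.$$
Thus $d_0$ does not grow with the model dimension. Fix $\lambda_0>0$. The *rank condition* holds at iteration $k$ if every $\Sigma_i(w_i(k))$ has at least $d_0$ eigenvalues $\ge\lambda_0$. Let $\mathcal R$ be the event that it holds for all large $k$.

**Theorem 2.** *There is a constant $c>0$ such that, for every admissible rule, almost surely on $\mathcal R$,*
$$N(K)\ge c\,\Lambda(K)\quad\text{for all large powers of two }K.$$

**Theorem 3.** *There is a constant $C$ such that the following hold almost surely for all large powers of two $K$.*

*(a) The threshold rule has $N(K)\le C\big(\Lambda(K)+\sum_{k<K}\beta_k\big)$. If the threshold is narrow, it has $N(K)\le C\Lambda(K)$.*

*(b) If the threshold is wide, the burst rule has $N(K)\le C\Lambda(K)$.*

Theorem 3 needs no rank condition. The last term of (4) depends on the trajectory, but it is often negligible.

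**Corollary 1.** *Let*
$$\chi=1-(\delta_2-\delta_3)-\min\{\delta_2-\delta_3,\ \delta_1/2\}.$$
*Then $\Lambda(K)\asymp K^\chi$ almost surely on $\mathcal C$, and almost surely without restriction if $\delta_1+\delta_2\le1$. In these cases every admissible rule makes $\Omega(K^\chi)$ broadcasts on $\mathcal R$. The threshold rule (narrow case) and the burst rule (wide case) make $O(K^\chi)$.*

*Proof.* The first two terms of (4) sum to order $K^\chi$. On $\mathcal C$, Theorem 1 gives $\phi_k=o(\sqrt{\beta_k})$. In general, Theorem 1 and Cauchy–Schwarz give $\sum_{K\le k<2K}\alpha_k\phi_k=o(\sqrt{K\alpha_K})$. This is $o(K\alpha_K\sqrt{\beta_K})$ when $\delta_1+\delta_2\le1$. Monotonicity of $N$ extends the bounds to all $K$. ∎

For $\delta_2=1$, the exponent $\chi$ always exceeds $1/4$. It tends to $1/4$ as $\delta_1\uparrow1/2$ and $\delta_3\downarrow1/2$.

## VI. Application to the ten-agent ring

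The experiments in [1] use a ring of ten agents with $\delta_1=1/10$ and $\delta_2=\delta_3=1$. For these exponents, Theorem 2 shows that every admissible rule communicates at a linear rate as long as the noise persists.

Changing only $\delta_3$ to $3/5$ gives $\chi=11/20$, with the same rate on $\mathcal C$ in Theorem 1. The required rank is then $d_0=522$. The next result shows that the threshold rule need not achieve this saving.

**Theorem 4.** *On the ten-agent ring, let $d=1$, $f_i(w)=(-1)^iw$ and $w_i(0)=0$, with exact gradients. Let $\delta_1=1/10$, $\delta_2=1$ and $1/2<\delta_3<17/20$. For all $a,b,\upsilon>0$, the threshold rule makes $\Omega(K^{4/5})$ broadcasts, whereas the burst rule makes $O(K^{\delta_3-1/20})$.*

## VII. Conclusion

We determined the least number of broadcasts that maintains the guarantee (2) for the update (1). Below the scale $\alpha_k/\sqrt{\beta_k}$, waiting for the threshold is optimal up to a constant. Above it, short bursts are optimal, and waiting can lose a power of $K$.

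The results are asymptotic, and we have not optimized how the constants depend on the graph and the dimension. We do not know the smallest rank for which Theorem 2 holds, or the exact cost of the threshold rule for wide thresholds.

---

# Supplementary Material

Constants $c,C>0$ may change from line to line. They depend on the problem data and $\lambda_0$, but not on the rule, the iteration or the sample path.

Let $W_k,\hat W_k,G_k$ have rows $w_i(k),\hat w_i(k),\nabla f_i(w_i(k))$. Let $Z_k$ be the matrix of gradient noises and $E_k=W_k-\hat W_k$. Then $\|E_k\|\le\sqrt n\,\tau_k$ and
$$W_{k+1}=W_k-V_k-\alpha_kZ_k,\qquad V_k=\beta_k\mathcal L\hat W_k+\alpha_kG_k.\tag{S1}$$
Assumption 2 gives
$$r_k^2=o(\alpha_k),\quad r_k=o(\beta_k),\quad \gamma_kr_k=o(s_k),\quad 1/k=O(\alpha_k),\quad\alpha_k=O(\tau_k).$$

We count broadcasts in an *epoch* $[K,2K)$, where $K$ is a large power of two. Sequences without an index denote their values at $K$. They change by bounded factors on $[K/2,3K]$. The symbols $N$ and $\Lambda$ denote the contributions of the epoch to $N(2K)$ and $\Lambda(2K)$. Since $\Lambda(K)\to\infty$, it suffices to compare these contributions. Put
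$$T_0=\frac{\tau}{\alpha\sqrt\beta}=\frac{\tau}{\beta s},\qquad J=\Big(\frac{K\alpha^2}{\tau^2}\Big)^{1/2}.$$
The number $J$ grows as a positive power of $K$.

"With high probability" (w.h.p.) means with probability at least $1-CK^{-c}$. By Borel–Cantelli, such events hold almost surely in all late epochs. For example, Azuma's inequality gives, w.h.p.,
$$\Big\|\sum_{k=u}^{v-1}\alpha_kZ_k\Big\|\le\alpha\sqrt{v-u}\,\log K\qquad(K\le u<v\le2K).\tag{S2}$$

## S1. Useful lemmas

The first lemma is a form of Chung's lemma [13].

**Lemma S1.** *Let $\epsilon_k,y_k>0$, with $\epsilon_k\to0$ and $\sum\epsilon_k=\infty$, and let $0\le\mu'<\mu$. Suppose that $z_k\ge0$ and, for large $k$,*
$$y_k/y_{k+1}\le1+\mu'\epsilon_k,\qquad z_{k+1}\le(1-\mu\epsilon_k)z_k+\epsilon_ky_k.$$
*Then $\limsup z_k/y_k\le1/(\mu-\mu')$.*

*Proof.* The ratio $q_k=z_k/y_k$ satisfies $q_{k+1}\le(1-(\mu-\mu')\epsilon_k)q_k+(1+o(1))\epsilon_k$. Iterate. ∎

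**Lemma S2.** *Let $Y_q\ge0$ be adapted to $(\mathcal G_q)$, with $\mathbb E[Y_q^2\mid\mathcal G_{q-1}]\le A^2$. With probability at least $1-1/J$, we have $\sum_{q\le j}Y_q\le2A(j+J)$ for every $j$.*

*Proof.* The conditional means are at most $A$. For the martingale $S_j$ of centered sums, the Hájek–Rényi–Chow inequality [14] gives
$$\mathbb P\Big(\sup_j\frac{|S_j|}{j+J}\ge A\Big)\le\sum_{q\ge1}\frac{\mathbb E(S_q-S_{q-1})^2}{A^2(q+J)^2}\le\frac1J.\qquad∎$$

**Lemma S3.** *Let $S$ be a sum of $\ell$ independent vectors in $\mathbb R^D$, each with norm at most $B$ and covariance at least $\lambda I$. Then, for all $R\ge0$,*
$$\sup_y\mathbb P(\|S-y\|\le R)\le C_{B,\lambda,D}\big((R+1)/\sqrt\ell\,\big)^D.$$

*Proof.* Let $\zeta'$ be an independent copy of a summand $\zeta$. For $\|\omega\|\le1/(2B)$,
$$|\mathbb Ee^{\mathrm i\omega\cdot\zeta}|^2=\mathbb E\cos(\omega\cdot(\zeta-\zeta'))\le1-\tfrac23\lambda\|\omega\|^2.$$
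Esseen's inequality [15] bounds the probability of any ball of radius $\rho$ by $C_D\rho^D\int_{\|\omega\|\le1/\rho}|\mathbb Ee^{\mathrm i\omega\cdot S}|\,d\omega$. Take $\rho=R+2B$ and bound the integrand by $e^{-\lambda\ell\|\omega\|^2/3}$. ∎

## S2. Proof of Theorem 1

For large $k$, (S1) gives $\|MW_{k+1}\|\le(1-\mu_p\beta_k)\|MW_k\|+C\beta_kr_k$. Since $k\beta_k\to\infty$, Lemma S1 applies to the deterministic majorant of this recursion. Together with (S1), it yields
$$\|MW_k\|\le Cr_k,\qquad\|W_{k+1}-W_k\|\le C\beta_kr_k\le C\tau_k.\tag{S3}$$
Averaging (S1) over the agents gives
$$\bar w_{k+1}=\bar w_k-\frac{\alpha_k}n\big(\nabla f(\bar w_k)+Z_k^\top\mathbf 1+O(r_k)\big).\tag{S4}$$
By smoothness and $r_k^2=o(\alpha_k)$,
$$\mathbb E[f(\bar w_{k+1})\mid\mathcal F_k]\le f(\bar w_k)-\frac{\alpha_k}{2n}\phi_k^2+C\alpha_k^2.$$
Summing proves $\sum\alpha_k\mathbb E\phi_k^2<\infty$.

Also $|\phi_{k+1}-\phi_k|\le C\alpha_k$. Hence $\phi_k\ge2\varepsilon$ forces $\sum_{l\ge k}\alpha_l\phi_l^2\ge c\varepsilon^3$. It follows that $\phi_k\to0$ almost surely. Since $\phi_k$ is bounded, it also tends to zero in mean square.

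For the rate, define $\Psi_0=0$ and $\Psi_{k+1}=(1-\alpha_k/a)\Psi_k-\alpha_kZ_k^\top\mathbf 1/n$. By Lemma S1, the squared coefficients of the noise terms in $\Psi_k$ sum to $O(\alpha_k)$. Azuma's inequality gives $\|\Psi_k\|=O(\sqrt{\alpha_k}\log k)$ almost surely.

On $\mathcal C$ we have $\nabla f(w^*)=0$, and $v_k=\bar w_k-w^*-\Psi_k$ tends to zero. By (S4),
$$v_{k+1}=v_k-\frac{\alpha_k}n\nabla f(w^*+v_k)+O(\alpha_k^{3/2}\log k).$$
Local strong convexity gives
$$\|v_{k+1}\|\le\big(1-\mu_*\alpha_k+O(\alpha_k^2)\big)\|v_k\|+O(\alpha_k^{3/2}\log k).$$
Lemma S1 and (S3) finish the proof. ∎

## S3. Proof of Theorem 2

### Motion during a silence

For a wide threshold, the definition of $\theta$ says that
$$\beta,\quad r/\beta,\quad r^2/\alpha,\quad s/\tau\quad\text{are all }O(K^{-3\theta}).\tag{S5}$$

**Lemma S4.** *Let the threshold be wide, $K\le t<t+T\le2K$ and $T\le K^\theta T_0$. Suppose that nobody broadcasts in $(t,t+T)$ and that (S2) holds for $(u,v)=(t,t+T)$. Then, uniformly,*
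$$W_{t+T}-W_t=-\Big(\sum_{k=t}^{t+T-1}\frac{\beta_k}{\beta_t}\Big)V_t+o(\tau).$$

*Proof.* For $t\le k<t+T$ we have $\hat W_k=\hat W_t$ and $\|W_k-W_t\|\le C\tau$. Therefore
$$V_k-\frac{\beta_k}{\beta_t}V_t=\beta_k(\gamma_kG_k-\gamma_tG_t)=O(\alpha\tau+\alpha T/K).$$
The total error divided by $\tau$ is at most a constant times
$$\alpha T+\frac{\alpha T^2}{K\tau}+\frac{\alpha\sqrt T\log K}{\tau}\le CK^{2\theta}\frac r\beta+\Big(K^\theta\frac s\tau\Big)^{1/2}\log K.$$
This tends to zero by (S5). ∎

### The first term of Λ

Let $m=\lceil A\tau^2/\alpha^2\rceil$ for a large constant $A$. Then $\alpha m\to0$ and $m=o(K)$. Let $u$ be a stopping time in the epoch at which the rank condition holds.

If nobody broadcasts in $(u,u+m]$, then $w_1$ stays within $2\tau$ of $w_1(u)$. Freezing the argument of $g_1$ at $w_1(u)$ changes the sum of the gradient steps by $O(\alpha m\tau)=o(\tau)$. Thus
$$\sum_{k=u}^{u+m-1}\alpha_k\,g_1(w_1(u),\xi_1(k))$$
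lies within $3\tau$ of an $\mathcal F_u$-measurable vector. Apply Lemma S3 along a top eigenvector of $\Sigma_1(w_1(u))$. For large $A$ this gives
$$\mathbb P(\text{no broadcast in }(u,u+m]\mid\mathcal F_u)\le\tfrac12.\tag{S6}$$

Put $\ell_*=m\lceil\log^2K\rceil$. Let $\Theta$ be the first $k\ge K$ at which one of the following happens:

- $k=2K$;
- the rank condition fails;
- (S2) fails with $v=k$;
- $k-\ell_*\ge K$ and nobody has broadcast in $(k-\ell_*,k]$.

This is a stopping time. By (S6), the last cause has probability at most $K2^{-\log^2K}$. Hence, almost surely on $\mathcal R$, we have $\Theta=2K$ in all late epochs.

Put $t_0=K$. Let $t_{j+1}$ be the first broadcast iteration after $t_j$, or $\Theta$ if that is earlier. Call the intervals $[t_j,t_{j+1})$ *gaps*. At most $N+1$ gaps are nonempty, and each has length at most $\ell_*$.

By (S6), $\mathbb P(t_{j+1}-t_j>qm\mid\mathcal F_{t_j})\le2^{-q}$ for integers $q\ge0$. Lemma S2 gives $\Theta-K\le Cm(N+1+J)$ w.h.p. Since $J=o(K/m)$, when $\Theta=2K$ we obtain
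$$N\ge cK\alpha^2/\tau^2.\tag{S7}$$

### The third term of Λ

Cut the epoch into blocks of length $m$, the last possibly shorter. Suppose block $q$ contains $n_q$ broadcasts. By (2) and (S3), each broadcast changes $\hat w_i$ by at most $C\tau$. So $\bar w_k$ moves by at most $C\tau(1+n_q)$ within the block.

Sum (S4) over the block, comparing each gradient with the first one. Since $\alpha m\to0$ and $\alpha mr\le C\tau$,
$$\sum_{k\in\text{block }q}\alpha_k\phi_k\le C\tau(1+n_q+Y_q),\qquad Y_q=\frac1\tau\Big\|\sum_{k\in\text{block }q}\alpha_kZ_k\Big\|.$$
The $Y_q$ have bounded conditional second moments. Lemma S2 and (S7) show that the third term of $\Lambda$ is at most $C(N+K/m)\le CN$.

For a narrow threshold, the second term of $\Lambda$ is at most a constant times the first, and the proof is complete.

### The second term of Λ

Assume now that the threshold is wide. Let $x_0$ be a large constant and let $x_0\le x\le K^\theta$. Put
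$$h=\lfloor1/(\beta x)\rfloor,\qquad T=\lfloor xT_0\rfloor.$$
For a stopping time $\sigma\in[K,2K]$, let $\mathcal A(\sigma,x)$ be the event that some $t\ge\sigma+h$ has these properties:

- nobody broadcasts in $(\sigma,t-h]$;
- somebody broadcasts at $t$;
- nobody broadcasts in $(t,t+T]$, and $t+T<\Theta$.

The rule may wait as long as it likes after $\sigma$, and may broadcast arbitrarily in the *window* $(t-h,t]$.

**Lemma S5.** $\mathbb P(\mathcal A(\sigma,x)\mid\mathcal F_\sigma)\le Cx^{-4/\theta}$.

*Proof.* Condition on $\mathcal F_\sigma$. We may assume $\sigma<\Theta$. At the cost of a factor $n$, fix an agent $i$ that broadcasts at $t$. Fix any other agent $l$.

Choose a $D$-dimensional subspace of the span of the top $d_0$ eigenvectors of $\Sigma_i(w_i(\sigma))$ that is orthogonal to the $3n$ rows of $W_\sigma,\hat W_\sigma,G_\sigma$. Let $P$ be the orthogonal projection onto it. Define
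$$B_j(k)=-P\sum_{u=\sigma}^{k-1}\alpha_u\,g_j(w_j(\sigma),\xi_j(u)).$$
These processes are independent across $j$ and have independent centered increments. They do not depend on any decision made after $\sigma$. We show that a long silence forces a near-linear relation between $B_i$ and $B_l$.

*Step 1: the projected broadcasts nearly agree.* Suppose the event occurs, and put $\ell=t-\sigma$. Apply (2) before the window and (S3) inside it. This gives $\|W_k-W_\sigma\|\le Cr$ on $[\sigma,t]$. In particular, $\|G_tP\|\le Cr$.

Since $\|W_{t+T}-W_t\|\le C\tau$, Lemma S4 gives $\|V_t\|\le C\beta s/x$. By (S5),
$$\|\mathcal L\hat W_tP\|\le Cs/x+C\gamma r\le Cs/x.$$
Put $y=P\hat w_i(t)$. Since the graph is connected,
$$P\hat w_j(t)=y+O(s/x)\quad\text{for every }j.\tag{S8}$$

*Step 2: feedback acts almost entirely along $y$.* Let $\Delta$ be the largest distance of any $P\hat w_j(k)$, $\sigma\le k\le t$, from the segment $\{\psi y:|\psi|\le2\}$. Before the window all these vectors vanish. Inside the window the consensus step-sizes sum to at most $1/x$. Therefore (1) gives, for $\sigma\le k\le t$,
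$$Pw_j(k)=B_j(k)+\psi_j(k)y+O(\Delta/x+\alpha r\ell),\qquad|\psi_j(k)|\le C/x\le\tfrac12.\tag{S9}$$
The term $\alpha r\ell$ is the cost of freezing the argument of $g_j$.

Let $\omega$ be the largest oscillation of any $B_j$ in the window. If agent $j$ broadcasts in the window, let $v_j$ be the last time it does so. Subtract (S9) at $v_j$ from (S9) at any of its broadcast times in the window, and use (S8). This shows that
$$\Delta\le\omega+C(s/x+\Delta/x+\alpha r\ell).$$
For large $x_0$, the term $C\Delta/x$ can be absorbed on the left. The errors in (S8) and (S9) are then $O(\varepsilon)$, where $\varepsilon=(s+\omega)/x+\alpha r\ell$. Every agent that broadcasts in the window thus satisfies
$$B_j(v_j)=(1-\psi_j(v_j))y+O(\varepsilon).$$

This applies to $i$, with $v_i=t$. If it also applies to $l$, eliminate $y$ between the two equations. Otherwise $P\hat w_l(t)=0$, so $y=O(s/x)$ by (S8). In both cases there are $\kappa\in[0,3]$ and $v\in[\sigma,t]$ such that
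$$\|B_i(t)-\kappa B_l(v)\|\le C\varepsilon.\tag{S10}$$

*Step 3: this relation is unlikely, even with a free choice of times.* Put $h'=\lfloor1/(\beta x^2)\rfloor$. By (S5), $h'\to\infty$, $\alpha\sqrt{h'}\asymp s/x$ and $x/2\le h/h'\le2x$.

Let $z$ be the power of two with $zh'\le\ell<2zh'$. Then
$$x/4\le z\le K,\qquad zh'\le\ell_*+h\le C(\tau/\alpha)^2\log^2K.$$
Fix any $z$ satisfying these bounds, and put $R=z^{1/4}s/x$. Divide $[\sigma,\sigma+2zh']$ into $2z$ blocks of length $h'$. By the maximal Azuma inequality, except with probability $Cze^{-c\sqrt z}$, every $B_j$ oscillates by at most $R$ on every block.

In that case $\omega\le CxR$ and $\|B_l\|\le2zR$. Round $t$ and $v$ down to block endpoints, and round $\kappa$ to a multiple of $1/z$. By (S10), one of at most $Cz^3$ fixed triples satisfies
$$\|B_i(t')-\kappa'B_l(v')\|\le C(R+\alpha rzh'),\qquad t'-\sigma\ge zh'.$$

For each triple, condition on the samples of agent $l$ and apply Lemma S3 to $B_i(t')/\alpha$. The probability is at most
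$$C\big(z^{-1/4}+r\sqrt{zh'}\big)^D\le C\big(z^{-D/4}+K^{-\theta D}\big),$$
because $r\sqrt{zh'}\le C(r^2/\alpha)\log K\le CK^{-\theta}$. Summing over the triples and over $z$, and including the exceptional events, gives
$$\mathbb P(\mathcal A(\sigma,x)\mid\mathcal F_\sigma)\le Cx^{3-D/4}+CK^{3-\theta D}\le Cx^{-4/\theta}.\qquad∎$$

It remains to convert Lemma S5 into a count. Call a gap *long* if its length exceeds $x_0T_0$. Let the $q$th long gap have length $x_qT_0$ and right endpoint $\rho_q$, and put $\rho_0=K$. For $q\ge2$, let $N_q$ be the number of times $t_j$ in $[\rho_{q-2},\rho_q)$. Define
$$Y_q=x_q\mathbf 1\{x_q>N_q\}.$$
If there is no $q$th long gap, put $\rho_q=\Theta$ and $Y_q=0$. Each $\rho_q$ is a stopping time, and $Y_q$ is $\mathcal F_{\rho_q}$-measurable.

Suppose $x<Y_q\le2x$, where $x_0\le x\le K$. Put $x'=\min\{x,K^\theta\}$, and let $h$ be the corresponding window length. Since $T_0\ge1/\beta$, the $q$th long gap starts at a broadcast time $t\ge\rho_{q-1}\ge\rho_{q-2}+h$.

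Let $\sigma$ be the last $t_j\le t-h$. Then $\mathcal A(\sigma,x')$ occurs. Since $N_q<2x$, the time $\sigma$ is one of the first $\lceil2x\rceil$ stopping times $t_j\ge\rho_{q-2}$. A union bound over these stopping times gives
$$\mathbb P(x<Y_q\le2x\mid\mathcal F_{\rho_{q-2}})\le Cx\,(x')^{-4/\theta}\le Cx^{-3}.$$
Summing over $x=x_0,2x_0,4x_0,\dots$ yields $\mathbb E[Y_q^2\mid\mathcal F_{\rho_{q-2}}]\le C$.

Apply Lemma S2 separately to even and odd $q$. We have $x_q\le N_q+Y_q$ and $\sum_qN_q\le2(N+1)$. Adding the lengths of all gaps gives, w.h.p.,
$$\Theta-K\le\ell_*+CT_0(N+1+J).$$
Here $\ell_*=o(K)$, and $T_0J=o(K)$ because $T_0\le\tau^2/\alpha^2$. When $\Theta=2K$, it follows that
$$N\ge cK/T_0=cK\alpha\sqrt\beta/\tau.$$
This bounds the second term of $\Lambda$ and proves Theorem 2. ∎

## S4. Proof of Theorem 3

Put $Q_k=\gamma_k\mathcal L^+G_k$ and $X_k=MW_k+Q_k$. The matrix $X_k$ measures how far the disagreement is from cancelling the differences between the local gradients. From (S1) and (S3),
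$$X_{k+1}=X_k-\beta_k\mathcal L(X_k-E_k)-\alpha_kMZ_k+Q_{k+1}-Q_k,\tag{S11}$$
$$\|Q_{k+1}-Q_k\|\le C\alpha_kr_k,\qquad V_k=\beta_k\mathcal L(X_k-E_k)+O\big(\alpha_k(\phi_k+r_k)\big).\tag{S12}$$

**Lemma S6.** *For every admissible rule, w.h.p. $\sum_{K\le k<2K}\beta_k\|X_k\|\le CK\beta(\tau+s)$. If the threshold is wide, then almost surely $\|X_k\|\le C_0\tau_k$ for all large $k$.*

*Proof.* Define $\Xi_0=0$ and $\Xi_{k+1}=(I-\beta_k\mathcal L)\Xi_k-\alpha_kMZ_k$. For large $k$, the difference $X_k'=X_k-\Xi_k$ satisfies
$$\|X'_{k+1}\|\le(1-\mu_p\beta_k)\|X'_k\|+\beta_k\big(\mu_1\sqrt n\,\tau_k+o(s_k)\big).$$
Lemma S1 gives $\|X_k'\|\le C(\tau_k+s_k)$. In the wide case it gives $\limsup\|X_k'\|/\tau_k\le C_0-1$.

The squared operator norms of the noise coefficients in $\Xi_k$ sum to $O(s_k^2)$, again by Lemma S1. Hence $\mathbb E\|\Xi_k\|^2\le Cs_k^2$. By Azuma's inequality, almost surely $\|\Xi_k\|\le s_k\log k$ for large $k$. This proves the second claim.

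For the first claim, expand the square:
$$\|\Xi_{k+1}\|^2\le(1-\mu_p\beta_k)\|\Xi_k\|^2+C\alpha^2+\epsilon_k,$$
where the $\epsilon_k$ are martingale differences with $\mathbb E\epsilon_k^2\le C\alpha^2s^2$. Sum over the epoch. The inequalities of Markov and Chebyshev give $\sum\beta_k\|\Xi_k\|^2\le CK\alpha^2$, except with probability $C/(K\beta)$. Cauchy–Schwarz then gives $\sum\beta_k\|\Xi_k\|\le CK\beta s$. ∎

### Part (a)

Put $c_1=1/(8\sqrt d)$. Starting at $K$, accumulate $\sum\alpha_kZ_k$, and reset the sum to zero whenever its norm reaches $c_1\tau$. Let $S$ be the number of resets in the epoch.

Expanding the square of the running sum shows that $Sc_1^2\tau^2$ is at most $CK\alpha^2$ plus a martingale of variance at most $CK\alpha^2\tau^2$. So $S\le CK\alpha^2/\tau^2$ w.h.p.

An agent making a threshold broadcast has moved by at least $4c_1\tau$ in Euclidean norm since its previous broadcast. If both broadcasts lie in the epoch, then between them either a reset occurred or $\sum\|V_k\|\ge2c_1\tau$. By (S12) and Lemma S6,
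$$N\le C\Big(1+S+\frac1\tau\sum_k\|V_k\|\Big)\le C(\Lambda+K\beta).$$
For a narrow threshold, $\beta\le C\alpha^2/\tau^2$. This proves (a).

### Part (b)

Work in a late epoch in which (S2) holds and $\|X_k\|\le C_0\tau_k$. Frames have length $\asymp1/\beta$. For each frame, let $\zeta$ be the largest norm of a partial sum of $\alpha_kZ_k$ within it. By (S2), $\zeta=o(\tau)$.

The displacement argument of part (a), together with (S12), bounds the number of threshold broadcasts in a frame by $C+C\sum_{\text{frame}}\alpha_k\phi_k/\tau$. The same bound holds for the two partial frames at the ends of the epoch. There are at most $n(H+2)$ other broadcasts per frame.

Every frame containing a broadcast is active or is followed by an active frame. If $A$ is the number of active frames contained in the epoch, then
$$N\le C(1+A+\Lambda).\tag{S13}$$

Call a frame *steep* if $\gamma\phi_k>\kappa\tau$ somewhere in it, where $\kappa$ is a small constant. Within a frame, $\phi_k$ varies by at most $C\gamma=o(\sqrt\beta)$. So each steep frame contributes at least $c\kappa$ to $\Lambda$, and there are at most $C\Lambda/\kappa$ of them.

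**Claim.** *An active frame that is not steep has no threshold broadcast after $u_0$, and $\|X_{u_H}\|\le C(s+\zeta)$.*

Suppose that everyone broadcasts at $u=u_{j-1}$ and nobody broadcasts in $(u,k)$, where $k\le u_j$. For $u\le l<k$,
$$\mathcal L(X_l-E_l)=\mathcal L(X_u+Q_l-Q_u).$$
Put $b'=\sum_{l=u}^{k-1}\beta_l$. Equations (S11) and (S12) give
$$X_k=(I-b'\mathcal L)X_u+O(\zeta+\gamma r),\qquad W_k-W_u=-b'\mathcal LX_u+O(\zeta+\gamma r+\kappa\tau).\tag{S14}$$
Recall that $\gamma r=o(s)$. Let $\tau'$ be the threshold at the start of the frame, so that $\tau_k=(1+o(1))\tau'$ throughout it.

In the first $H_0$ rounds, $b'\le2\eta$. Thus $\|b'\mathcal LX_u\|\le\tau'/(4\sqrt d)$. Each completed round multiplies $\|X\|$ by at most $1-\eta\mu_p$, up to an error $o(\tau)$.

In the remaining $\nu p$ rounds, $b'\le2/\mu_p$. Each such round multiplies $\|X\|$ by at most $1+2\mu_1/\mu_p$, again up to $o(\tau)$. By (3), $\|b'\mathcal LX_u\|\le\tau'/(4\sqrt d)+o(\tau)$ in all of them.

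For small $\kappa$, every row of $W_k-W_u$ therefore has $\ell_1$-norm below $\tau_k$. Induction on $k$ shows that no threshold broadcast interrupts the schedule.

A completed round $j$ has $b'=\eta_j+O(\beta)$. Consider one pass through $1/\mu_1,\dots,1/\mu_p$. For each nonzero eigenvalue, one of the factors $I-b'\mathcal L$ is $O(\beta)$ on its eigenspace, and the others are bounded. The product is thus $O(\beta)$ on the range of $M$. After $\nu$ passes, (S14) gives
$$\|X_{u_H}\|\le C(\beta^\nu\tau+\zeta+\gamma r)\le C(s+\zeta),$$
since $\beta^\nu=O(1/K)=O(s)$. This proves the claim.

At the end $t=u_H$ of such a frame, $E_t=0$ and all flags are down. The next broadcast, at time $t+T$, must be a threshold broadcast. Call $[t,t+T)$ a *rest*. Rests are disjoint, and all but at most one end within the epoch.

Put $Y=1+\zeta/s$ for the frame preceding a rest that ends within the epoch. If $T\le T_0$, then Lemma S4, (S12) and the claim give
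$$c\le\frac T{T_0}\,Y+\frac1\tau\sum_{k=t}^{t+T-1}\alpha_k\phi_k.\tag{S15}$$
Here we used $\phi_t\le\phi_k+C\tau$ during the rest, and $\alpha rT_0=o(\tau)$. If $T>T_0$, then (S15) holds trivially with $c\le1$.

The second term of (S15) is at least $c/2$ for at most $C\Lambda$ rests. Let $A'$ be the number of the other rests. By Cauchy–Schwarz,
$$A'\le C\sum\sqrt{YT/T_0}\le C\Big(\frac K{T_0}\sum Y\Big)^{1/2}.$$

Whether a frame is active is determined when it starts. By Doob's inequality, its variable $Y$ has bounded second moment conditionally on that time. Lemma S2, applied to the successive active frames, gives $\sum Y\le C(A+J)$ w.h.p. Since $J\le K/T_0\le C\Lambda$,
$$A\le C\Lambda+C\sqrt{\Lambda(A+\Lambda)}.$$
Hence $A\le C\Lambda$, and (S13) proves (b). ∎

## S5. Proof of Theorem 4

Here $f\equiv0$, so $\phi_k=0$. Theorem 3 gives the bound for the burst rule.

Under the threshold rule, symmetry gives $w_i(k)=(-1)^iw_k$, and all agents broadcast together. The alternating vector has Laplacian eigenvalue $4$. With $x_k=\hat w_k+\gamma_k/4$,
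$$w_{k+1}-w_k=-4\beta_kx_k.$$
Between broadcasts, $x_k$ decreases at a rate $\asymp\gamma/K$.

Consider a stretch of length $T$ in $[K/2,3K]$ without broadcasts. On its first and last thirds, the $\beta_k$-weighted means of $x_k$ are $O(\tau/(\beta T))$ by (2). These means differ by at least $c\gamma T/K$. Therefore
$$T\le T_*:=C\sqrt{K\tau/\alpha}\asymp K^{1-\delta_3/2}=o(\beta K).$$
In particular, $x_k$ varies by at most $C\gamma T_*/K=o(\beta\tau)$ between consecutive broadcasts.

Fix a small $\varepsilon>0$. The constants below do not depend on it. Call the interval from a broadcast time $t$ to the next one *slow* if $|x_t|<\varepsilon\beta\tau$. On any other interval, $x_k$ has constant sign and $|x_k|\ge\varepsilon\beta\tau/2$. Such an interval has length at most $C/(\varepsilon\beta^2)$.

Suppose a slow interval starts at $t$ in the epoch, and the previous broadcast was at $t-T$. The broadcast value jumps by at least $\tau_t\ge\tau/2$. So $|x_{t-T}|\ge\tau/4$, which forces $T\le C/\beta$. Moreover,
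$$x_t=\Big(1-4\sum_{k=t-T}^{t-1}\beta_k\Big)x_{t-T}+o(\beta\tau).$$
It follows that
$$\Big|1-4\sum_{k=t-T}^{t-1}\beta_k\Big|\le5\varepsilon\beta.\tag{S16}$$

Condition (S16) forces $T\asymp1/\beta$. For each such $T$, the sum decreases by at least $c/K$ when $t$ increases by one. The solutions $t$ of (S16) thus lie in an interval of length at most $C\varepsilon\beta K$. Altogether, the slow intervals starting in the epoch cover at most
$$\frac C\beta\,(C\varepsilon\beta K+T_*)\le C\varepsilon K+o(K)$$
iterations.

For small $\varepsilon$, the other intervals starting in the epoch cover at least $K/3$ iterations. There must be at least $c\varepsilon\beta^2K\asymp K^{4/5}$ of them, and each begins with a broadcast. ∎
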